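\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\mean}[1]{\langle #1\rangle}

\title{\LARGE \bf
A short stability proof for the Lie bracket approximation of RMSProp in Extremum Seeking Control
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Grushkovskaya and Ebenbauer: their extremum seeking version of RMSProp, built on second-order Lie brackets, is practically uniformly asymptotically stable. One explicit substitution turns the scheme into a small perturbation of RMSProp. One explicit Lyapunov function then yields global existence in time, stability and attractivity through a single inequality. No Chen--Fliess expansion or averaging theorem is used. The proof needs only the $C^2$ regularity assumed in the theorem, and it covers every bounded set of nonnegative initial filter states.
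\end{abstract}

\section{INTRODUCTION}

RMSProp~\cite{TH12} divides each component of the gradient by the square root of a running average of its square. Extremum seeking control (ESC) has access only to values of the cost function, so an ESC version of RMSProp must recover both the gradient and its squared components from these values. One such scheme is due to McNamee and Nili Ahmadabadi~\cite{MN24}. Grushkovskaya and Ebenbauer~\cite{GE26} designed another, in which first-order Lie brackets produce the gradient and second-order Lie brackets produce the squares. Their main result, \cite[Theorem~2]{GE26}, is the practical uniform asymptotic stability of this scheme.

The proof in~\cite{GE26}, which is the only one we know of, advances one dither period at a time. It combines a priori bounds over a period, a Chen--Fliess expansion taken by analogy from~\cite{GZ18}, a Taylor estimate of the cost, an iteration with two cases, and a separate induction for the filter states. The general theory offers another route. There one proves convergence of trajectories on finite intervals~\cite{KJ88,Liu97}, proves stability of the limit system, and then transfers it to the oscillating system~\cite{MA00,Durr13}; see~\cite{Labar19,PE26} for higher-order brackets in ESC. That route is short only if the convergence and transfer theorems are quoted.

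Our aim is a proof that needs none of these tools. It has two ingredients. The first is a strict Lyapunov function for RMSProp that blows up where the square root degenerates, so that the filter states need no separate treatment. Lyapunov functions that add terms in the filter states to a function of the cost appear in~\cite{DHSE26} for discrete-time RMSProp and in~\cite{WMNK26} for continuous-time adaptive gradient methods; ours is a variant of these. The second is an explicit substitution that removes all the large oscillating terms at once. The underlying ideas are classical: the near-identity transformation of averaging theory~\cite{SVM07} and the repeated integration by parts of~\cite{KJ88,Liu97}. For their use in ESC, see~\cite{Sut20,AP24}. Our contribution is to choose the two ingredients so that the whole argument rests on calculus and the Weierstrass approximation theorem.

Section~\ref{sec_RMS} introduces the Lyapunov function. Section~\ref{sec_ES} recalls the extremum seeking system and states the theorem, and Section~\ref{sec_con} concludes. The Appendix contains the proof of the theorem.

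\emph{Notations:} $B_\delta(q)$ -- the open Euclidean ball with center $q$ and radius $\delta$;\\
$e_1,\dots,e_{2n}$ -- the standard basis of $\mathbb R^{2n}$;\\
$\nabla_iJ=\partial J/\partial x_i$;\\
$Df$ -- the Jacobian of $f$ with respect to the state;\\
$[f,g]=Dg\,f-Df\,g$, which for scalar functions of one variable reads $[\phi_1,\phi_2]=\phi_2'\phi_1-\phi_1'\phi_2$.

\section{The RMSProp algorithm}\label{sec_RMS}

Let $\mathcal D\subseteq\mathbb R^n$ be a domain, and fix $\epsilon,\alpha_i,\beta_i>0$ for $i=1,\dots,n$. The state is $q=(x,v)\in\mathcal Q:=\mathcal D\times(-\epsilon,\infty)^n$, and we abbreviate $s_i=\sqrt{v_i+\epsilon}$. Continuous-time RMSProp~\cite{MWE22} is the system $\dot q=F(q)$ given by
\begin{equation}\label{RMS}
\dot x_i=-\alpha_i\frac{\nabla_iJ(x)}{s_i},\qquad
\dot v_i=\beta_i\big(\nabla_iJ(x)^2-v_i\big).
\end{equation}

\begin{assumption}[Cost function]\label{ass_J}
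\textit{The function $J\in C^2(\mathcal D;\mathbb R)$ has exactly one critical point $x^*$, and $J(x)>J^*:=J(x^*)$ for $x\ne x^*$.}
\end{assumption}

Put $q^*=(x^*,0)$. For a weight $\mu\in(0,1]$, define
\begin{equation}\label{V}
V(q)=J(x)-J^*+\mu\sum_{i=1}^n\frac{2\alpha_i}{\beta_i}\,\frac{(s_i-\sqrt\epsilon)^2}{s_i}.
\end{equation}
Note that $V(q^*)=0$, and that the $i$-th summand tends to infinity both as $v_i\to-\epsilon$ and as $v_i\to\infty$.

\begin{lemma}\label{lem_V}
\textit{Under Assumption~\ref{ass_J}, $V>0$ and $\nabla V\cdot F<0$ on $\mathcal Q\setminus\{q^*\}$.}
\end{lemma}

\begin{proof}
Positivity is clear. The derivative of $2(s_i-\sqrt\epsilon)^2/s_i$ with respect to $v_i$ is $v_i/s_i^3$, so
$$
\nabla V\cdot F=-\sum_{i=1}^n\alpha_i\,\frac{(s_i^2-\mu v_i)\nabla_iJ(x)^2+\mu v_i^2}{s_i^3}.
$$
Since $s_i^2-\mu v_i=(1-\mu)s_i^2+\mu\epsilon>0$, this is negative unless $\nabla J(x)=0$ and $v=0$.
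\end{proof}

\section{The RMSProp-based ESC algorithm}\label{sec_ES}

\paragraph{Main idea}
The scheme of~\cite{GE26} has the form $\dot q=X(q,\omega t)$, where $\omega>0$ is large and
\begin{equation}\label{ES}
X(q,\theta)=f_0(q)+\omega^{1/2}f(q,\theta)+\omega^{2/3}g(q,\theta).
\end{equation}
A term of order $\omega^{\lambda}$ with zero mean in $\theta$ can be removed by subtracting its primitive from $q$. By the chain rule, this creates new terms of orders $\omega^{\lambda-1/3}$, $\omega^{\lambda-1/2}$ and $\omega^{\lambda-1}$. After two rounds no positive power of $\omega$ is left, and the terms of order one have mean $F$. We evaluate $V$ at the state corrected in this way.

\paragraph{The multi-variable system}
In~\eqref{ES}, let
$$
\begin{gathered}
f_0=-\sum_{i=1}^n\beta_iv_ie_{n+i},\qquad
f=\sum_{i=1}^n\sum_{j=1}^2f_{ij}(q)u_{ij}(\theta),\\
g=\sum_{i=1}^n\sum_{j=1}^3g_{ij}(q)w_{ij}(\theta).
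\end{gathered}
$$
The vector fields are $g_{i3}=J(x)e_{n+i}$ and, for $j=1,2$,
$$
f_{ij}=\phi_j\big(J(x)/s_i\big)e_i,\qquad g_{ij}=\psi_j(J(x))e_i.
$$
With $\sigma_i=\sqrt{4\beta_i(\varkappa_{i2}^2-\varkappa_{i1}^2)}$, the dithers are
$$
\begin{gathered}
u_{i1}=\sqrt{2\alpha_i\kappa_i}\cos\kappa_i\theta,\quad
u_{i2}=\sqrt{2\alpha_i\kappa_i}\sin\kappa_i\theta,\\
w_{i1}=\sigma_i\cos\varkappa_{i1}\theta,\quad
w_{i2}=\sigma_i\sin\varkappa_{i2}\theta,\\
w_{i3}=\cos\varkappa_{i1}\theta\,\sin\varkappa_{i2}\theta .
\end{gathered}
$$
This is system~(8) of~\cite{GE26}. Setting $\varkappa_{i3}=\varkappa_{i2}+\varkappa_{i1}$ and $\varkappa_{i4}=\varkappa_{i2}-\varkappa_{i1}$, we have $w_{i3}=\frac12(\sin\varkappa_{i3}\theta+\sin\varkappa_{i4}\theta)$.

Besides Assumption~\ref{ass_J}, the theorem in~\cite{GE26} has the following two hypotheses. We spell out the meaning of a third-order resonance, cf.~\cite[Assumption~1]{GZ18}.

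\begin{assumption}[Non-resonance]\label{ass_res}
\textit{
\begin{itemize}
\item[i)] The $5n$ frequencies $\kappa_i,\varkappa_{i1},\dots,\varkappa_{i4}$ are pairwise distinct positive integers.
\item[ii)] The only third-order resonances among the $\varkappa_{ij}$ are the relations defining $\varkappa_{i3}$ and $\varkappa_{i4}$. That is, if $\varkappa_{i_1j_1}\pm\varkappa_{i_2j_2}\pm\varkappa_{i_3j_3}=0$ for some choice of signs, then $i_1=i_2=i_3$ and $\{j_1,j_2,j_3\}$ is $\{1,2,3\}$ or $\{1,2,4\}$.
\end{itemize}}
\end{assumption}

\begin{assumption}[Control vector fields]\label{ass_vf}
\textit{$\phi_j,\psi_j\in C^2(\mathbb R;\mathbb R)$ for $j=1,2$, with $[\phi_1,\phi_2]\equiv-1$ and $[\psi_1,\psi_2]\equiv1$.}
\end{assumption}

Call a nonempty compact set $\mathcal S_0\subset\mathcal Q$ \emph{admissible} if there is a compact neighborhood $\mathcal D'\subset\mathcal D$ of $x^*$ such that
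$$
x\in\mathcal D'\ \text{ and }\ J(x)<\min_{\partial\mathcal D'}J\quad\text{for all }(x,v)\in\mathcal S_0 .
$$
We now state \cite[Theorem~2]{GE26} with explicit quantifiers.

\begin{theorem}\label{thm}
\textit{Under Assumptions~\ref{ass_J}--\ref{ass_vf}, the point $q^*$ is practically uniformly asymptotically stable for $\dot q=X(q,\omega t)$. More precisely, for every admissible $\mathcal S_0$ there is a compact set $\mathcal S\subset\mathcal Q$ with the following property. For every $\rho>0$ there are $\delta,t_f,\omega_0>0$ such that, for all $\omega>\omega_0$ and $t_0\in\mathbb R$, each solution with $q(t_0)\in\mathcal S_0\cup B_\delta(q^*)$ exists and lies in $\mathcal S$ for all $t\ge t_0$, and
\begin{enumerate}
\item if $q(t_0)\in B_\delta(q^*)$, then $q(t)\in B_\rho(q^*)$ for $t\ge t_0$;
\item if $q(t_0)\in\mathcal S_0$, then $q(t)\in B_\rho(q^*)$ for $t\ge t_0+t_f$.
\end{enumerate}}
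\end{theorem}

We prove the theorem in the Appendix. Every small closed ball around $q^*$ is admissible, so 1) and 2) give practical uniform stability and attractivity as defined in~\cite[Definitions~1--3]{Durr13}.

\begin{remark}
Admissibility places no upper bound on $v$. Hence any bounded set of filter states with $v_i(t_0)\ge0$ is allowed, as the statement in~\cite{GE26} requires. The proof given there treats admissible sets with $\|v(0)\|<\epsilon$. If $\mathcal D=\mathbb R^n$ and $J$ is radially unbounded, then every nonempty compact subset of $\mathcal Q$ is admissible, and the result is semi-global in $\mathcal Q$.
\end{remark}

\begin{remark}
The remainder estimate of~\cite{GZ18}, to which~\cite{GE26} refers, is proved for $C^3$ vector fields. Our argument requires no rate of convergence in $\omega$, which is why two derivatives suffice.
\end{remark}

\section{Conclusions}\label{sec_con}

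We have derived the stability theorem of~\cite{GE26} from the Lyapunov function~\eqref{V} and the substitution~\eqref{subst} below. The substitution takes the place of the Chen--Fliess expansion and its remainder estimate, and it never has to be inverted. The Lyapunov function takes the place of the a priori bounds, the period-by-period iteration and the separate analysis of the filter states, all of which reduce to inequality~\eqref{decay}. The algorithm itself is unchanged. Simulations, and two first-order variants not considered here, can be found in~\cite{GE26}.

\section*{Appendix. Proof of Theorem~\ref{thm}}

\begin{proof}
\emph{Step 0. Notation.}
Let $p(q,\theta)$ be a trigonometric polynomial in $\theta$. We write $\mean p$ for its mean over $\theta\in[0,2\pi]$ and, if $\mean p=0$, we write $Ip$ for its primitive in $\theta$ with zero mean. If, in addition, the coefficients of $p$ are $C^1$ vector fields on $\mathcal Q$, we define the bilinear operation
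$$
p*Y=-D(Ip)\,Y
$$
for any vector field $Y(q,\theta)$. By the chain rule, along solutions of $\dot q=X(q,\omega t)$,
\begin{equation}\label{chain}
\frac{d}{dt}\big(q-\omega^{-1}Ip(q,\omega t)\big)=X-p+\omega^{-1}p*X .
\end{equation}

\emph{Step 1. The substitution.}
By Assumption~\ref{ass_res}\,i), all dithers have zero mean, and two different dithers share a frequency only if they are $u_{i1}$ and $u_{i2}$. Moreover, $\mean{(Iw)w}=0$ for every dither $w$, since $(Iw)w$ is the derivative of $(Iw)^2/2$. Hence $g*g$, $f*g$ and $g*f$ have zero mean. Their coefficients are $C^1$, because those of $f$ and $g$ are $C^2$. Thus
$$
h=f*f+(g*g)*g
$$
is a well-defined trigonometric polynomial with continuous coefficients.

Fix a compact set $\mathcal S\subset\mathcal Q$ and $\gamma>0$. Approximating the finitely many coefficients of $h-\mean h$ by polynomials in $q$, we obtain a trigonometric polynomial $k$ with smooth coefficients, independent of $\omega$, such that $\mean k=0$ and $\|h-\mean h-k\|\le\gamma/2$ on $\mathcal S\times\mathbb R$. Put
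\begin{equation}\label{subst}
\begin{aligned}
p={}&\omega^{2/3}g+\omega^{1/2}f+\omega^{1/3}g*g\\
&+\omega^{1/6}(f*g+g*f)+k,\\
z={}&q-\omega^{-1}Ip(q,\omega t).
\end{aligned}
\end{equation}
Multiplying out gives, uniformly on $\mathcal S\times\mathbb R$,
$$
\begin{aligned}
\omega^{-1}p*X={}&\omega^{1/3}g*g+\omega^{1/6}(f*g+g*f)\\
&+h+O(\omega^{-1/6}).
\end{aligned}
$$
All positive powers of $\omega$ in~\eqref{chain} therefore cancel, and $\dot z=f_0+h-k+O(\omega^{-1/6})$. Also $z=q+O(\omega^{-1/3})$. So there is an $\omega_0=\omega_0(\mathcal S,\gamma)$ such that, for $\omega>\omega_0$, every solution satisfies
\begin{equation}\label{close}
\|z-q\|\le\gamma,\qquad \|\dot z-f_0(q)-\mean h(q)\|\le\gamma
\end{equation}
at all times at which $q\in\mathcal S$.

\emph{Step 2. The identity $f_0+\mean h=F$.}
We have $\mean{(Iu_{i1})u_{i2}}=\alpha_i=-\mean{(Iu_{i2})u_{i1}}$, and the other terms of $f*f$ have zero mean. By Assumption~\ref{ass_vf},
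\begin{equation}\label{mean1}
\mean{f*f}=\sum_{i=1}^n\alpha_i[f_{i1},f_{i2}]=-\sum_{i=1}^n\alpha_i\frac{\nabla_iJ}{s_i}\,e_i .
\end{equation}
Next, integration by parts in $\theta$ gives
$$
\begin{aligned}
\mean{(g*g)*g}&=\mean{D(g*g)\,Ig}\\
&=-\!\sum_{A,B,C}\!\mean{(Iw_A)w_B(Iw_C)}\,D(Dg_A\,g_B)\,g_C,
\end{aligned}
$$
where $A,B,C$ run over the double indices $ij$. Each $g_{ij}$ depends on $x$ alone, while $g_{i3}$ points in the $v_i$-direction. A term therefore vanishes if $B$ or $C$ has the form $i3$. Among the remaining terms, a nonzero mean requires a third-order resonance. By Assumption~\ref{ass_res}\,ii), this forces $A=i3$ and $\{B,C\}=\{i1,i2\}$ for some $i$.

Write $a=\varkappa_{i1}$, $b=\varkappa_{i2}$, $\xi=\cos a\theta\cos b\theta$ and $\zeta=\sin a\theta\sin b\theta$. Then
$$
\begin{gathered}
Iw_{i3}=-\frac{b\xi+a\zeta}{b^2-a^2},\\
w_{i1}Iw_{i2}=-\frac{\sigma_i^2}{b}\,\xi,\qquad
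w_{i2}Iw_{i1}=\frac{\sigma_i^2}{a}\,\zeta .
\end{gathered}
$$
Since $a\ne b$, we have $\mean{\xi^2}=\mean{\zeta^2}=1/4$ and $\mean{\xi\zeta}=0$. So $\mean{(Iw_{i3})w_B(Iw_C)}$ equals $\beta_i$ for $(B,C)=(i1,i2)$ and $-\beta_i$ for $(B,C)=(i2,i1)$. The second derivatives of $g_{i3}$ cancel between these two terms, and $[g_{i1},g_{i2}]=\nabla_iJ\,e_i$ by Assumption~\ref{ass_vf}. Hence
\begin{equation}\label{mean2}
\begin{aligned}
\mean{(g*g)*g}&=\sum_{i=1}^n\beta_i\,Dg_{i3}\,[g_{i1},g_{i2}]\\
&=\sum_{i=1}^n\beta_i(\nabla_iJ)^2e_{n+i}.
\end{aligned}
\end{equation}
The sum of $f_0$, \eqref{mean1} and~\eqref{mean2} is the vector field $F$ of~\eqref{RMS}.

\emph{Step 3. The Lyapunov estimate.}
Let $\mathcal S_0$ be admissible, with neighborhood $\mathcal D'$. Choose $c$ such that
$$
\max_{\mathcal S_0}(J-J^*)<c<\min_{\partial\mathcal D'}(J-J^*),
$$
and then $\mu$ in~\eqref{V} so small that $V<c$ on $\mathcal S_0$. The set
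$$
\mathcal S=\{q\in\mathcal Q:\ x\in\mathcal D',\ V(q)\le c\}
$$
contains $\mathcal S_0$. It is compact, because $V$ blows up as $v_i\to-\epsilon$ or $v_i\to\infty$. None of its points has $x\in\partial\mathcal D'$, so $V=c$ on $\partial\mathcal S$.

Let $\rho>0$. By Lemma~\ref{lem_V} and compactness, we can choose $\eta>0$, and then $\delta,m>0$, such that
\begin{itemize}
\item $V+3\eta<c$ on $\mathcal S_0$, and $V>3\eta$ on $\mathcal S\setminus B_\rho(q^*)$;
\item $B_\delta(q^*)\subset\mathcal S$, and $V\le\eta$ on $B_\delta(q^*)$;
\item $\nabla V\cdot F\le-2m$ on $\{q\in\mathcal S: V(q)\ge\eta\}$.
\end{itemize}
The functions $V$ and $\nabla V$ are bounded and uniformly continuous on a compact neighborhood of $\mathcal S$ in $\mathcal Q$, and $F$ is bounded on $\mathcal S$. We can therefore fix $\gamma$ so small that~\eqref{close} and Step~2 imply $z\in\mathcal Q$ and
$$
|V(z)-V(q)|\le\eta,\qquad \frac{d}{dt}V(z)\le\nabla V(q)\cdot F(q)+m
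$$
whenever $q\in\mathcal S$ and $\omega>\omega_0(\mathcal S,\gamma)$. If in addition $V(z)\ge2\eta$, then $V(q)\ge\eta$, and so $\frac{d}{dt}V(z)\le-m$. Thus, for as long as a solution remains in $\mathcal S$, we have $V(z(t))\le\max\{2\eta,V(z(t_0))-m(t-t_0)\}$, and hence
\begin{equation}\label{decay}
V(q(t))\le\max\big\{3\eta,\ V(q(t_0))+2\eta-m(t-t_0)\big\}.
\end{equation}

\emph{Step 4. Conclusion.}
Let $q(t_0)\in\mathcal S_0\cup B_\delta(q^*)$. The right-hand side of~\eqref{decay} is then less than $c$. So the solution never reaches $\partial\mathcal S$, and therefore it exists and satisfies~\eqref{decay} for all $t\ge t_0$. The right-hand side equals $3\eta$ for all $t\ge t_0$ if $q(t_0)\in B_\delta(q^*)$, and for all $t\ge t_0+c/m$ if $q(t_0)\in\mathcal S_0$. Since the points of $\mathcal S$ with $V\le3\eta$ lie in $B_\rho(q^*)$, statements 1) and 2) follow with $t_f=c/m$.
\end{proof}

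\end{document}
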